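# On maximizing welfare when items are overbooked

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the welfare maximizing linear program for players with subadditive utility functions, when a fractional solution may hand out every item $\lambda\ge1$ times although only one copy exists. For $\lambda=1$, Feige showed that half of the fractional value can be recovered, and scaling gives $1/(2\lambda)$ in general. For every $\lambda\ge 1$ we determine the exact integrality ratio $\rho(\lambda)$, in the worst case over the numbers of players and items. It is $\frac13+\frac1{6\lambda}$ for $\lambda\le 3/2$, and it is $1/k$ at $\lambda=kc_k$, where $c_k$ is the load threshold of cuckoo hashing with $k$ choices. The product $\lambda\rho(\lambda)$ tends to 1, so the factor of two lost to subadditivity disappears as overbooking grows.

Our rounding technique is oblivious. For fixed $\lambda$ and $\epsilon>0$ it runs in polynomial time and comes within a factor $1-\epsilon$ of the optimal ratio, in expectation for each player. It does so for subadditive, fractionally subadditive and additive players simultaneously, without knowing which player is of which kind.

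## 1 Introduction

A seller has $m$ items and faces $n$ players. Player $i$ has a monotone utility function $w_i$ with $w_i(\emptyset)=0$. It is *subadditive*: $w_i(S\cup T)\le w_i(S)+w_i(T)$. An allocation gives the players disjoint sets, and its welfare is the sum of their utilities. For a *load* $\lambda\ge1$, let $LP(\lambda)$ be the following program.

Maximize $\sum_{i,S}x_{i,S}w_i(S)$ *subject to:*

- Item constraints: $\sum_{i,S\ni j}x_{i,S}\le\lambda$ for every item $j$.
- Player constraints: $\sum_S x_{i,S}\le1$ for every player $i$.
- Nonnegativity constraints: $x_{i,S}\ge0$.

The usual relaxation [3] is $LP(1)$. Feige [6] rounded it so that each player keeps, in expectation, half of her fractional utility, and showed that $1/2$ is best possible. His technique is *oblivious*: it sees $x$ but not the utility functions.

We ask what happens when the seller has promised too much. If every item is booked $\lambda$ times, what fraction of each promise can be honored? For additive players the answer is $1/\lambda$. For subadditive players one can round $x/\lambda$ and get $1/(2\lambda)$, and we know of no better earlier bound for fixed $\lambda>1$ and unrestricted $n,m$. Are the losses due to overbooking and to subadditivity really multiplied?

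They are not. Define

$$h(z)=z+(1-z)\ln(1-z)=\sum_{k\ge2}\frac{z^k}{k(k-1)}\qquad(0\le z\le1),$$

$$\rho(\lambda)=\inf_{k\in\{1,2,\dots\},\ 0<z\le1}\ \frac{1-z+h(z)/(\lambda z^k)}{1+k(1-z)}.\tag{1}$$

Our main result is that the integrality ratio of $LP(\lambda)$ for subadditive players is exactly $\rho(\lambda)$. Theorem 4 gives an oblivious rounding that comes within a factor $1-\epsilon$ of this ratio in polynomial time. Theorem 9 gives instances in which no allocation does essentially better. Here are some values, rounded to three places.

| load $\lambda$ | 1 | 1.5 | 2 | $3c_3\approx2.754$ | $4c_4\approx3.907$ |
|---|---|---|---|---|---|
| scaling, $1/(2\lambda)$ | 0.500 | 0.333 | 0.250 | 0.182 | 0.128 |
| **subadditive, $\rho(\lambda)$** | **0.500** | **0.444** | **0.402** | **0.333** | **0.250** |
| fractionally subadditive, $(1-e^{-\lambda})/\lambda$ | 0.632 | 0.518 | 0.432 | 0.340 | 0.251 |
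| additive, $1/\lambda$ | 1.000 | 0.667 | 0.500 | 0.363 | 0.256 |

The rounding technique also lets different players receive different fractions. Suppose that the players are divided into groups numbered $2,\dots,K$, and that group $k$ puts load at most $1/(k-1)$ on each item. Then every subadditive player in group $k$ can be given $1/k$ of her fractional utility, for all $k$ at once (up to $1-\epsilon$). Group 2 alone is Feige's theorem. The other groups are served without weakening its guarantee.

A second result is that an oblivious rounding need not know the class of a player either. One procedure attains the last three rows of the table together (Theorem 7). At $\lambda=1$ these are the ratios $1/2$, $1-1/e$ and $1$, for which [6] uses three different procedures. The appendix gives the exact subadditive ratio when there are several copies of each item.

The closest earlier technique is the guiding graph of [6]. Seddighin and Seddighin [17] generalized it to a hypergraph and replaced edge orientations by matchings. Other proofs and extensions of their lemma are given by MacRury et al. [15] and by Feige and Fine [9]. These lemmas concern load at most 1, where the subgraph associated with an item is essentially a forest. We need to go beyond this regime. Feige [7] converts *integral* multi-allocations into allocations, with a guarantee that holds ex post and involves an additive loss. Our guarantees are in expectation, have no additive loss, and start from fractional solutions.

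The thresholds of cuckoo hashing were determined in [2, 11, 13] (see also [14]), and [2] treats a non-integral average number of choices. We do not use these theorems. Our hypergraphs have a different distribution, and we need a polynomial error term that is uniform over all solutions $x$.

### 1.1 The function $\rho$

Let $c_k=\inf_{0<z\le1}h(z)/z^k$. Then $c_2=1/2$. For $k\ge3$, write the minimizer as $z=1-e^{-\xi}$. Differentiation gives

$$k=\frac{\xi(1-e^{-\xi})}{1-e^{-\xi}-\xi e^{-\xi}},\qquad c_k=\frac{\xi}{k(1-e^{-\xi})^{k-1}}.$$

This is the formula for the threshold of cuckoo hashing [11]. In particular $c_3\approx0.9179$, $c_4\approx0.9768$, and $c_k\to1$.

Call a finite nonnegative sequence $(a_\ell)_{\ell\ge1}$ *admissible* if $\sum\ell a_\ell\le1$ and $\lambda\sum a_\ell z^\ell\le h(z)$ for all $z\in[0,1]$.

**Proposition 1** *For $\lambda\ge1$, the largest sum of an admissible sequence is $\rho(\lambda)$. It is attained by a sequence supported on $\{k,k+1\}$ for some $k\ge2$. Moreover, $\rho(\lambda)=\frac13+\frac1{6\lambda}$ for $1\le\lambda\le\frac32$, $\rho(kc_k)=1/k$ for all $k\ge2$, and $\lambda\rho(\lambda)\to1$ as $\lambda\to\infty$.*

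**Proof:** The function $\ell\mapsto z^\ell$ is convex, so $z^\ell\ge z^k(1-(\ell-k)(1-z))$ for integers $\ell,k$. Hence every nonnegative sequence with $\sum\ell a_\ell\le1$ satisfies

$$\sum_\ell a_\ell z^\ell\ \ge\ z^k\Big(\big(1+k(1-z)\big)\sum_\ell a_\ell-(1-z)\Big).\tag{2}$$

It follows that admissible sequences have sum at most $\rho=\rho(\lambda)$. Taking $a_2=1/(2\lambda)$ shows that $\rho>0$. Taking $k=1$ and $z\to0$ in (1) shows that $\rho\le1/2$.

Put $k=\lfloor1/\rho\rfloor$, $a_k=(k+1)\rho-1$ and $a_{k+1}=1-k\rho$. This sequence has sum $\rho$ and satisfies $\sum\ell a_\ell=1$. It gives equality in (2), so it is admissible by (1).

For $\lambda\le3/2$, the sequence $a_2=\frac1{2\lambda}$, $a_3=\frac{\lambda-1}{3\lambda}$ is admissible, and $k=2$, $z\to0$ in (1) gives the matching upper bound. For $\lambda=kc_k$, the sequence $a_k=1/k$ is admissible, and letting $h(z)/z^k\to c_k$ in (1) gives the matching upper bound. Finally, for $k=\lfloor\lambda\rfloor\ge2$ the sequence $a_k=c_k/\lambda$ is admissible, and $z=1$ in (1) gives $\rho\le1/\lambda$. □

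We shall also use the following identity. For $u\ge0$,

$$u-1+e^{-u}=\max_{0\le z\le1}\big(uz-h(z)\big),\quad\text{attained at } z=1-e^{-u}.\tag{3}$$

### 1.2 Integrality gaps for the smaller classes

A utility function is *additive* if $w(S)=\sum_{j\in S}w(\{j\})$. It is *fractionally subadditive* if $w(S)\le\sum_t\alpha_tw(T_t)$ whenever the sets $T_t$, with weights $\alpha_t\ge0$, cover each item of $S$ with total weight at least 1. A maximum of additive functions has this property. The following examples are standard for $\lambda=1$ (compare [4, 6]).

**Proposition 2** *The integrality ratio of $LP(\lambda)$ is at most $1/\lambda$ for additive players, and at most $(1-e^{-\lambda})/\lambda$ for fractionally subadditive players.*

**Proof:** For the first claim take one item, and at least $\lambda$ players who value it at 1.

For the second let $t=\lceil n/\lambda\rceil$, and let the items be the vectors in $[t]^n$. Let $S_{i,s}$ consist of the vectors with $i$th coordinate $s$, and put $w_i(A)=\max_s|A\cap S_{i,s}|/t^{n-1}$. Giving each $S_{i,s}$ weight $1/t$ is feasible and has value $n$. In an allocation each player benefits from one of her sets. These $n$ sets cover a fraction $1-(1-1/t)^n$ of the items, so the welfare is at most $t(1-(1-1/t)^n)$. Now let $n\to\infty$. □

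## 2 Basic tools

### 2.1 The guiding graph

We recall the idea of [6]. Each vertex of a large graph stands for one possible allocation. Each edge belongs to a player and is labelled by a set $S$ drawn from her fractional solution. For every item $j$, the edges whose labels contain $j$ are assigned to distinct endpoints, and the owner of an edge receives $j$ at its assigned endpoint. The two sets that she receives on an edge cover $S$, so on average they are worth at least $w_i(S)/2$.

At load 1 the edges of an item essentially form a forest, and the assignment exists. At higher loads a giant component appears, with more edges than vertices. We therefore use hyperedges. A hyperedge of size $k$ yields only $w_i(S)/k$ per vertex, but it is easier to assign. Assigning hyperedges to distinct vertices is the placement problem of cuckoo hashing.

### 2.2 Matchings and patterns

A *hypergraph* $H$ is a finite list of subsets of a vertex set, called edges. Repetitions are allowed. A *matching* maps some of the edges to distinct vertices, each edge to one of its own. Let $r(H)$ be the largest size of a matching, and let $d(H)=|H|-r(H)$ be the *deficiency*.

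The function $r$ is the rank function of a transversal matroid. So adding an edge increases $d$ by 0 or 1, and $d$ is supermodular: the increase can only grow as $H$ grows. A vertex $v$ is *blocked* in $H$ if adding the singleton edge $\{v\}$ increases $d$. A blocked vertex stays blocked when edges are added.

Singletons on distinct vertices can all be matched, and so they extend to a basis. Hence for a set $U$ of vertices,

$$r\big(H+\{\{v\}:v\in U\}\big)=|U|+\text{the largest size of a matching of }H\text{ that avoids }U.\tag{4}$$

**Definition 1** *For a hypergraph $\Gamma$ on $[k]$ and $B\subseteq[k]$, let $d_\Gamma(B)$ be the least number of unmatched edges in a matching that avoids $B$. We call $\Gamma$ a* pattern of size $k\ge2$ *if $d_\Gamma(B)=0$ whenever $|B|\le1$. Its* cost *is $g_\Gamma(z)=E[d_\Gamma(B)]$, where $B$ contains each vertex independently with probability $z$.*

The main example is the single edge $[k]$, whose cost is $z^k$. Other patterns are needed only in Section 3.3.

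**Proposition 3** *A pattern $\Gamma$ of size $k$ has at most $k$ edges. Its cost is convex on $[0,1]$ and satisfies $0\le g_\Gamma'\le k$ and $g_\Gamma\le k^2h$. In particular $g_\Gamma(0)=g_\Gamma'(0)=0$.*

**Proof:** All edges can be matched, so there are at most $k$ of them. By (4), $d_\Gamma(B)$ is the deficiency of $\Gamma$ together with the singletons of $B$. So $d_\Gamma$ is supermodular, with increments in $\{0,1\}$. Its multilinear extension therefore has first derivatives in $[0,1]$ and nonnegative second derivatives, and $g_\Gamma$ is the restriction of this extension to the diagonal. Finally, $d_\Gamma(B)\le\binom{|B|}2$, so $g_\Gamma(z)\le k^2z^2/2\le k^2h(z)$. □

## 3 Optimal approximation ratios

### 3.1 Subadditive utility functions

A *plan* is a finite collection of numbers $y_{i,S,\Gamma}\ge0$, indexed by a player, a set and a pattern, that satisfies the following constraints.

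- Player constraints: $\sum_{S,\Gamma}\mathrm{size}(\Gamma)\,y_{i,S,\Gamma}\le1$ for every $i$.
- Item constraints: $\sum_{i,S\ni j,\Gamma}y_{i,S,\Gamma}\,g_\Gamma(z)\le h(z)$ for every $j$ and every $z\in[0,1]$.

When $\Gamma$ is a single edge of size $k$ we write $y_{i,S,k}$. The rounding procedure is as follows.

1. **The input.** We are given $0<\epsilon<1$ and a plan with $q\ge1$ nonzero entries, whose patterns have size at most $K$.

2. **The vertices.** Let $R=\lceil18K^2n^2mq/\epsilon^2\rceil$, and take a set $V$ of $N=R^6$ vertices.

3. **Labelled copies.** For every nonzero entry, round $(1-\epsilon)Ny_{i,S,\Gamma}$ up or down at random, preserving its expectation. Give player $i$ this many copies of $\Gamma$, each labelled $S$.

4. **The guiding hypergraph.** Each player independently orders $V$ uniformly at random, and lays her copies on consecutive disjoint segments of her ordering. (Proposition 6 shows that they fit.)

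5. **The item hypergraphs.** For every item $j$, let $H_j$ consist of the edges of the copies whose labels contain $j$. Compute any maximum matching of $H_j$.

6. **Item allocation.** Choose $v\in V$ uniformly at random. Give item $j$ to the owner of the edge matched to $v$ in $H_j$, if there is one.

Write $A_i(v)$ for the set that player $i$ receives if $v$ is chosen.

**Theorem 4** *For a plan made of single edges, the procedure runs in time polynomial in the input length, $K$ and $1/\epsilon$. It gives every subadditive player $i$ expected utility at least*

$$(1-\epsilon)^2\sum_{S,k}y_{i,S,k}\,w_i(S).$$

*In particular, for fixed $\lambda\ge1$, any solution $x$ of $LP(\lambda)$ can be rounded obliviously in polynomial time so that every subadditive player $i$ gets expected utility at least $(1-\epsilon)^2\rho(\lambda)\sum_Sx_{i,S}w_i(S)$.*

The theorem rests on two propositions. The first is the technical core of the paper, and is proved in Section 3.2.

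**Proposition 5** *Let $R$ be a positive integer and $|V|=N=R^6$. Suppose that each of $n$ players has a list of patterns, each of size at most $R$, with total size at most $N-4R^5$. Each player lays her patterns along an independent uniformly random ordering of $V$, as in step 4. The resulting hypergraph $H$ satisfies*

$$E[d(H)]\le\max_{0\le z\le1}\Big(\sum_\Gamma g_\Gamma(z)-Nh(z)\Big)+9n^{3/2}R^5,$$

*where the sum is over all entries of all lists.*

Call a copy with label $S$ *complete* if, for every $j\in S$, all of its edges are matched in $H_j$.

**Proposition 6** *For any plan and any outcome of step 3, the copies fit in step 4, and each copy is complete with probability at least $1-\epsilon$.*

**Proof:** Fix a copy $C_0$ of a pattern $\Gamma$, owned by player $i$. For the analysis only, give her $D=\lfloor\epsilon N/(2K^2)\rfloor$ further copies $C_1,\dots,C_D$ of $\Gamma$, laid after her other copies.

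The choice of $R$ gives $q+D\le\epsilon N/K^2$. So the total size of any player's copies is at most

$$(1-\epsilon)N+K(q+D)\le(1-\epsilon/2)N\le N-4R^5.$$

Let $j$ be an item in the label of $C_0$, and let $H^+=H_j+C_1+\dots+C_D$. By the item constraint and Proposition 3, the total cost of the copies in $H^+$ is at most

$$(1-\epsilon)Nh+(q+D)K^2h\le Nh.$$

Each player's copies in $H^+$ lie on uniformly random disjoint tuples of vertices. So Proposition 5 applies and gives $E[d(H^+)]\le9n^{3/2}R^5$.

Let $H^-$ be $H_j$ without $C_0$. By supermodularity,

$$d(H^+)\ge\sum_{c=0}^D\big(d(H^-+C_c)-d(H^-)\big).$$

The summands are nonnegative integers and have the same distribution. Therefore

$$\Pr[d(H_j)>d(H^-)]\le\frac{9n^{3/2}R^5}{D+1}\le\frac{18K^2n^{3/2}}{\epsilon R}\le\frac\epsilon m.$$

If $d(H_j)=d(H^-)$, then $r(H_j)=r(H^-)+|\Gamma|$, and every maximum matching of $H_j$ matches all edges of $C_0$. A union bound over $j$ finishes the proof. □

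**Proof of Theorem 4:** Let $e$ be a complete edge of player $i$ with label $S$. The sets $A_i(v)$ for $v\in e$ cover $S$, so $\sum_{v\in e}w_i(A_i(v))\ge w_i(S)$. Her edges are disjoint. Summing over them and using Proposition 6,

$$E\Big[\frac1N\sum_{v\in V}w_i(A_i(v))\Big]\ge(1-\epsilon)^2\sum_{S,k}y_{i,S,k}w_i(S).$$

The procedure computes $m$ maximum matchings in bipartite graphs of polynomial size.

For the last claim take the optimal admissible sequence of Proposition 1. Then $y_{i,S,k}=a_kx_{i,S}$ is a plan. □

The statement about groups in the introduction follows by putting $y_{i,S,k}=x_{i,S}/k$ for players in group $k$. The cost of group $k$ is then at most the $k$th term of the power series of $h$.

### 3.2 The deficiency of the guiding hypergraph

We first give the idea of the proof of Proposition 5. If a fraction $z$ of the vertices is blocked, a random singleton adds $z$ to the expected deficiency, and a random copy of $\Gamma$ should add at most about $g_\Gamma(z)$. So we remove the patterns one at a time and allow singletons in their place. When only singletons remain, the deficiency is easy to compute.

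This is an interpolation argument of the kind used for diluted spin systems [12], with an adaptively chosen path as in [1]. The fraction of blocked vertices need not be concentrated. We control it by working at a maximizer of a potential, an idea borrowed from the Hamilton–Jacobi approach to such systems [16].

**Proof of Proposition 5:** Put $\mu=R^5$ and $L=R^4$. Extend every cost function to $z>1$ by its tangent at 1.

*The potential.* In a *state* $t=(t_1,\dots,t_n)$, player $i$ keeps her first $t_i$ patterns and drops the rest. Let $\kappa_i$ be the total size of her dropped patterns. At least $\kappa_i+4\mu$ positions of her ordering are then unused.

For integers $0\le s_i\le\kappa_i+4\mu$, let $H(t,s)$ consist of the kept patterns and, for each $i$, of singletons on the last $s_i$ vertices in the ordering of player $i$. Define

$$P_i(z)=\frac{\mu z^2}2+\sum_{\Gamma\text{ dropped by }i}g_\Gamma(z),\qquad\varphi_i(\sigma)=\max_{z\ge0}\big(\sigma z-P_i(z)\big),$$

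$$\Phi(t)=\max_s\Big(E[d(H(t,s))]-\sum_i\varphi_i(s_i)\Big).$$

By Proposition 3, $P_i'$ is continuous, vanishes at 0, and grows at rate at least $\mu$. So $\varphi_i(0)=0$, and on $[0,\infty)$ the derivative $\varphi_i'$ is the inverse function of $P_i'$.

*The two ends.* When all patterns are kept, $s=0$ gives $E[d(H)]\le\Phi(t)$.

When all are dropped, only singletons remain. Put $u=\sum s_i/N$ and $z=1-e^{-u}$. A given vertex lies in no singleton with probability $\prod(1-s_i/N)\le e^{-u}$. By (3),

$$E[d(H(0,s))]\le N(u-1+e^{-u})=z\sum_i s_i-Nh(z).$$

Since $\varphi_i(s_i)\ge s_iz-P_i(z)$, we get

$$\Phi(0)\le\max_{0\le z\le1}\Big(\sum_\Gamma g_\Gamma(z)-Nh(z)\Big)+\frac{n\mu}2.$$

The total size of all patterns is at most $nN$. It therefore suffices to show that dropping one pattern of size $k$ decreases $\Phi$ by at most $k\theta$, where $\theta=8\sqrt n/R$.

*Dropping one pattern.* Let $t^-$ be obtained from $t$ by dropping the last kept pattern $\Gamma$ of player $i$, and let $k$ be its size. Fix a maximizer for $\Phi(t)$. From now on we vary only its $i$th coordinate, which we call $s$. Let $F(\cdot)$ and $F^-(\cdot)$ be the expected deficiencies in states $t$ and $t^-$, as functions of this coordinate. Write $P,\varphi,\kappa$ for $P_i,\varphi_i,\kappa_i$ in state $t$, and $\varphi^-$ for $\varphi_i$ in state $t^-$.

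We have $P'(1)\le\mu+\kappa$, so $\varphi'>1$ beyond $\mu+\kappa$. The increments of $F$ are at most 1. Hence $s\le\mu+\kappa$, and $s+L$ is an allowed value of the coordinate.

Let $z\ge0$ solve $P'(z)+g_\Gamma'(z)=s$. Then

$$\varphi(s)\ge sz-P(z)=\varphi^-(s)+g_\Gamma(z).$$

Using the same vector as a candidate for $\Phi(t^-)$ gives

$$\Phi(t)-\Phi(t^-)\le F(s)-F^-(s)-g_\Gamma(z).\tag{5}$$

Also $P'(z)\ge s-k$, so $P'(z+2/R)\ge s-k+2L\ge s+L$. This means that $\varphi'(s+L)\le z+2/R$. As $s$ is a maximizer,

$$F(s+L)-F(s)\le\varphi(s+L)-\varphi(s)\le L(z+2/R).\tag{6}$$

*Few vertices are blocked.* Let $H_0=H(t^-,s)$, and let $v_1,\dots,v_k$ be the vertices on which $\Gamma$ would be laid. Let $H_\ell$ be $H_0$ together with the singletons $\{v_1\},\dots,\{v_\ell\}$.

For $0\le\ell<k$, reveal the orderings of the other players, and those entries of the ordering of player $i$ that are used in $H_\ell$. Let $X_\ell$ be the fraction of her unrevealed vertices that are blocked in $H_\ell$. This is the conditional probability that $v_{\ell+1}$ is blocked in $H_\ell$. We claim that

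$$E[(X_\ell-z)^+]\le\theta.\tag{7}$$

Add singletons at $L$ of her unrevealed positions, and let $\Delta$ be the resulting increase in deficiency. Blocked vertices stay blocked, so the conditional expectation of $\Delta$ is at least $LX_\ell$. On the other hand, $H_\ell$ is distributed as $H(t^-,s+\ell)$. Each added edge increases the deficiency by 0 or 1, and $\Gamma$ has at most $k\le R$ edges. So (6) gives

$$E[\Delta]=F^-(s+\ell+L)-F^-(s+\ell)\le F(s+L)-F(s)+2k\le L(z+4/R).$$

Transposing two vertices in one ordering changes the deficiency by at most 2. Indeed, the two hypergraphs coincide once these vertices are deleted from all edges, and this deletion lowers the rank by between 0 and 2. The martingale that reveals the $nN$ entries of the orderings one at a time thus has increments at most 2 in absolute value. Each of the two deficiencies that define $\Delta$ therefore has variance at most $4nN$, and

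$$E\big|\Delta-E[\Delta]\big|\le4\sqrt{nN}=4\sqrt n\,R^3.$$

By Jensen's inequality,

$$E[(X_\ell-z)^+]\le E[(\Delta/L-z)^+]\le\frac4R+\frac{4\sqrt n}R\le\theta.$$

This proves (7).

*The contribution of $\Gamma$.* Let $B$ be the set of $\ell\in[k]$ such that $v_\ell$ is blocked in $H_{\ell-1}$, and let $U=\{v_\ell:\ell\notin B\}$. Adding the singletons of $U$ to $H_0$ in order raises the rank each time. By (4), $H_0$ has a maximum matching that avoids $U$. All but $d_\Gamma(B)$ edges of $\Gamma$ can be matched inside $U$. Therefore

$$d(H_0+\Gamma)-d(H_0)\le d_\Gamma(B).$$

Given the past, $\ell$ belongs to $B$ with probability $X_{\ell-1}$. We can thus couple $B$, one element at a time, with a set $B'$ that contains each element independently with probability $\min(z,1)$, so that

$$E|B\setminus B'|=\sum_{\ell=0}^{k-1}E[(X_\ell-z)^+]\le k\theta.$$

The increments of $d_\Gamma$ lie in $\{0,1\}$, and $g_\Gamma$ is nondecreasing. Hence

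$$F(s)-F^-(s)\le E[d_\Gamma(B')]+k\theta\le g_\Gamma(z)+k\theta.$$

Together with (5), this gives $\Phi(t)-\Phi(t^-)\le k\theta$, as required. □

### 3.3 One rounding technique for all three classes

Let $\beta=(1-e^{-\lambda})/\lambda$.

**Theorem 7** *Fix $\lambda\ge1$ and $\epsilon>0$. There is an oblivious polynomial time rounding of $LP(\lambda)$ that gives every player $i$ expected utility at least $(1-\epsilon)\alpha_i\sum_Sx_{i,S}w_i(S)$, where*

- *$\alpha_i=\rho(\lambda)$ if $w_i$ is subadditive,*
- *$\alpha_i=\beta$ if $w_i$ is fractionally subadditive,*
- *$\alpha_i=1/\lambda$ if $w_i$ is additive.*

*Without a bound on the running time, one may take $\epsilon=0$.*

We use one pattern that serves the first two classes at once. Take $a_k,a_{k+1}$ from Proposition 1, and write $\rho=\rho(\lambda)$. By (3) with $u=\lambda$,

$$\lambda(z-1+\beta)\le h(z)\quad\text{for all }z\in[0,1],\tag{8}$$

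with equality at $z=1-e^{-\lambda}$. Admissibility and $z^\ell\ge1-\ell(1-z)$ give $\lambda(z-1+\rho)\le h(z)$. Hence $\rho\le\beta$. Note also that $\beta\le1-1/e<2/3$.

For a large integer $K$, define $\Gamma$ on $[K]$ as follows. Take $\lfloor a_kK\rfloor$ edges of size $k$ and $\lfloor a_{k+1}K\rfloor$ edges of size $k+1$, all disjoint. Call these edges *short*. Then add copies of the edge $[K]$ until there are $\lfloor\beta K\rfloor$ edges in all.

**Proposition 8** *If $K$ is sufficiently large in terms of $\lambda$ and $\epsilon$, then $\Gamma$ is a pattern and $\lambda g_\Gamma\le(1+\epsilon)Kh$ on $[0,1]$.*

**Proof:** Given $B$, let $Y$ be the number of short edges contained in $B$, and let $W=|B|-(1-\beta)K$. Match the other short edges first, and then match copies of $[K]$ for as long as possible. This matches $\min(\lfloor\beta K\rfloor-Y,\ K-|B|)$ edges, so $d_\Gamma(B)\le\max(Y,W)$. For $K\ge6$ and $|B|\le1$ this is zero, so $\Gamma$ is a pattern.

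Now let $B$ be random with density $z$. Both $E[Y]$ and $E[W]$ are at most $Kh(z)/\lambda$, by admissibility and by (8). Both variables have variance at most $K/4$. So

$$g_\Gamma(z)\le Kh(z)/\lambda+\sqrt K,$$

which suffices for $z\ge1/64$ when $K$ is large.

For $z\le1/64$, observe that $W>0$ requires $|B|\ge K/3$. This event has probability at most

$$2^Kz^{K/3}\le2^{12-K}z^2\le2^{13-K}h(z).$$

Hence $g_\Gamma(z)\le Kh(z)/\lambda+K2^{13-K}h(z)$, which again suffices. □

**Proof of Theorem 7:** We may assume that $\epsilon<1/4$. Let $K$ be large enough for Proposition 8, and also such that $\rho K-2\ge(1-\epsilon)\rho K$ and $\beta K-1\ge(1-\epsilon)\beta K$. Then

$$y_{i,S,\Gamma}=\frac{x_{i,S}}{(1+\epsilon)K}$$

is a plan. Run the procedure of Section 3.1. Afterwards, give each unallocated item $j$ to player $i$ with probability $p_{ij}/\lambda$, where $p_{ij}=\sum_{S\ni j}x_{i,S}$. This last step cannot hurt anyone.

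Consider a complete copy of player $i$ with label $S$, and the sum of $w_i(A_i(v))$ over its $K$ vertices. If $w_i$ is subadditive, each short edge contributes at least $w_i(S)$, so the sum is at least $(\rho K-2)w_i(S)$. Every item of $S$ lies in $\lfloor\beta K\rfloor$ of the sets $A_i(v)$. So if $w_i$ is fractionally subadditive, the sum is at least $\lfloor\beta K\rfloor w_i(S)$. By Proposition 6, the first two guarantees hold with the factor $(1-\epsilon)^3/(1+\epsilon)\ge1-4\epsilon$.

The same count shows that player $i$ gets item $j$ before the last step with probability at least $(1-4\epsilon)\beta p_{ij}$. The probability that anyone gets $j$ before the last step is at most

$$E|H_j|/N\le\beta\lambda=1-e^{-\lambda}.$$

So in total she gets $j$ with probability at least $(1-4\epsilon)\beta p_{ij}+e^{-\lambda}p_{ij}/\lambda\ge(1-4\epsilon)p_{ij}/\lambda$. This is the additive guarantee. Replacing $\epsilon$ by $\epsilon/4$ gives the stated bounds.

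For a given $x$, the distributions over allocations form a compact set. A limit point as $\epsilon\to0$ depends only on $x$, and satisfies all the guarantees with $\epsilon=0$. □

## 4 Integrality gap for the subadditive case

**Theorem 9** *For every $\lambda\ge1$ and $\epsilon>0$ there is an instance with subadditive utility functions in which $LP(\lambda)$ has value at least $n$, and every allocation has welfare at most $(\rho(\lambda)+\epsilon)n$.*

We fix a set system and let linear programming duality choose the utility functions, in the spirit of [8]. The dual solution turns out to be a guiding hypergraph. We then show that no hypergraph, however it is designed, can do better than the random one.

Let $n$ and $M$ be large. The items are all subsets $J\subseteq[n]\times[M]$ with $|J|\le\lambda M$. Let $S_{i,s}$ be the set of items that contain the pair $(i,s)$. Setting $x_{i,S_{i,s}}=1/M$ for all $i,s$ is feasible for $LP(\lambda)$.

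**Proposition 10** *There are a number $\gamma$, subadditive utility functions $w_i$, and a hypergraph $G$ on some number $N$ of vertices, with the following properties.*

1. *$w_i(S_{i,s})\ge1$ for all $i,s$, and every allocation has welfare at most $\gamma$.*
2. *$G$ has $\gamma N$ nonempty edges. Each has a label $(i,s)$, and edges whose labels have the same $i$ are disjoint.*
3. *For every item $J$, the hypergraph $G_J$ of edges with labels in $J$ has deficiency 0.*

**Proof:** An *outcome* specifies, for each player $i$, an index $s_i$ and a set $A_i\subseteq S_{i,s_i}$, such that the sets $A_i$ are disjoint. A *cover* of $S_{i,s}$ is a family of nonempty sets whose union is $S_{i,s}$. Introduce a variable $c_{i,s}(A)\ge0$ for every nonempty $A\subseteq S_{i,s}$, and put $c_{i,s}(\emptyset)=0$.

Minimize $\gamma$ *subject to:*

- $\sum_ic_{i,s_i}(A_i)\le\gamma$ for every outcome.
- $\sum_{A\in\mathcal C}c_{i,s}(A)\ge1$ for every $(i,s)$ and every cover $\mathcal C$ of $S_{i,s}$.

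This program is feasible and bounded. Take an optimal solution. Let $w_{i,s}(T)$ be the least total $c_{i,s}$-cost of subsets of $S_{i,s}$ whose union contains $T\cap S_{i,s}$, and let $w_i=\max_sw_{i,s}$. These functions are monotone and subadditive, vanish on the empty set, and satisfy $w_i(S_{i,s})\ge1$.

Given an allocation $(T_i)$, choose $s_i$ attaining the maximum in $w_i(T_i)$. The sets $T_i\cap S_{i,s_i}$ form an outcome, and $w_i(T_i)\le c_{i,s_i}(T_i\cap S_{i,s_i})$. This proves property 1.

An optimal dual solution consists of a distribution $\pi$ over outcomes and of weights $\tau_{i,s,\mathcal C}\ge0$ with sum $\gamma$, such that for every $(i,s)$ and every nonempty $A\subseteq S_{i,s}$,

$$\sum_{\mathcal C\ni A}\tau_{i,s,\mathcal C}\le\Pr_\pi[s_i=s,\ A_i=A].\tag{9}$$

We may take it to be rational, with common denominator $N$. For each outcome $\omega$, create $N\pi(\omega)$ vertices carrying $\omega$. For each $(i,s,\mathcal C)$, create $N\tau_{i,s,\mathcal C}$ edges with label $(i,s)$. Such an edge contains, for each $A\in\mathcal C$, one vertex whose outcome has $s_i=s$ and $A_i=A$. By (9), these vertices can be chosen so that the edges of player $i$ are disjoint. This gives property 2.

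If $(i,s)\in J$, then $J\in S_{i,s}$. So every edge with this label has a vertex at which player $i$ holds item $J$. Match the edge to such a vertex. Edges of the same player get distinct vertices because they are disjoint. Edges of different players get distinct vertices because an outcome gives $J$ to at most one player. This proves property 3. □

The next proposition is a consequence of the concavity of matroid rank under Poisson sampling, due to Dughmi, Roughgarden and Yan [5]. We include their short argument in the form that we need.

**Proposition 11** *Let $G$ be a hypergraph on $N$ vertices, and let $H$ contain an independent Poisson number of copies, with mean $\theta$, of each edge of $G$. For every $z\in[0,1]$,*

$$E[r(H)]\le Nh(z)+\theta\sum_{e\in G}\big(1-z^{|e|}\big).$$

**Proof:** Regard the edges of $G$ and the $N$ singletons as distinct *kinds*. Let $f(\nu)$ be the expected rank of a hypergraph $H_\nu$ that contains an independent Poisson number of copies, with mean $\nu_a$, of each kind $a$. Then

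$$\partial_af=E[r(H_\nu+a)-r(H_\nu)],$$

$$\partial_a\partial_bf=E[r(H_\nu+a+b)-r(H_\nu+a)-r(H_\nu+b)+r(H_\nu)].$$

Here $a$ and $b$ denote new copies, which are distinct elements even if they are of the same kind. The last bracket is $-1$ if the two copies are parallel non-loops after contracting $H_\nu$, and is 0 otherwise. This relation between kinds is symmetric and transitive. So the matrix of brackets is the negative of a sum of all-ones blocks, and $f$ is concave.

By continuity we may assume that $z<1$. Consider the point at which each singleton has mean $u=-\ln(1-z)$ and the edges of $G$ have mean 0. There the vertices are blocked independently with probability $z$, and $f=Nz$. The partial derivative is $1-z$ for a singleton and $1-z^{|e|}$ for an edge $e$. The tangent plane at this point gives

$$E[r(H)]\le Nz-Nu(1-z)+\theta\sum_{e\in G}\big(1-z^{|e|}\big).$$

It remains to note that $z-u(1-z)=h(z)$. □

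**Proof of Theorem 9:** Take the instance of Proposition 10. Its fractional value is at least $n$, so we need to bound $\gamma/n$. Let $a_\ell$ be the number of edges of size $\ell$ in $G$, divided by $nN$. By property 2, $\sum a_\ell=\gamma/n$ and $\sum\ell a_\ell\le1$. In particular $\gamma\le n$.

Let $0<\delta<1$, $n\ge2\lambda$ and $p=(1-\delta)\lambda/n$. Let $J$ contain each pair $(i,s)$ independently with probability $p$. By Chebyshev's inequality, $J$ fails to be an item with probability at most $1/(\delta^2M)$. By property 3,

$$E[d(G_J)]\le\frac{nN}{\delta^2M}.$$

Let $G_p$ contain each *edge* of $G$ independently with probability $p$. We claim that $E[d(G_p)]\le E[d(G_J)]$. Fix the sample outside one label, and let $e_1,e_2,\dots$ be the edges with this label. By supermodularity, the contribution of $e_\ell$ to the deficiency, on top of a subset of $e_1,\dots,e_{\ell-1}$, is at most its contribution on top of all of them. So sampling these edges independently gives an expected deficiency no larger than taking all of them together with probability $p$. (This is the basic sampling inequality of [10].) Applying this to one label at a time proves the claim.

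Put $\theta=-\ln(1-p)$, so that $p\le\theta\le p+p^2$. The hypergraph $H$ of Proposition 11 contains a hypergraph distributed as $G_p$. Hence for every $z$,

$$p\gamma N-\frac{nN}{\delta^2M}\le E[r(G_p)]\le Nh(z)+\theta\gamma N-\theta\sum_{e\in G}z^{|e|}.$$

Rearranging and dividing by $N$ gives

$$(1-\delta)\lambda\sum_\ell a_\ell z^\ell\le h(z)+\eta,\qquad\text{where }\eta=\frac{\lambda^2}n+\frac n{\delta^2M}.$$

By (2), for every $k\ge1$ and $0<z\le1$,

$$\frac\gamma n\le\frac{1-z+(h(z)+\eta)/\big((1-\delta)\lambda z^k\big)}{1+k(1-z)}.$$

Fix $k$ and $z$ that come within $\epsilon/2$ of the infimum in (1). Then choose $\delta$ small, $n$ large, and $M$ larger still. This gives $\gamma/n\le\rho(\lambda)+\epsilon$. □

## 5 Some final remarks

1. The result can be read as a statement about the ordinary LP. Suppose that a feasible solution $x$ of $LP(1)$ has $\sum_Sx_{i,S}\le1/\lambda$ for every player. Then $\lambda x$ is feasible for $LP(\lambda)$, so $x$ can be rounded with ratio $\lambda\rho(\lambda)$, and no better ratio holds for all such solutions. For example, if no player is served with probability more than $1/2$, the ratio for subadditive players rises from $1/2$ to about $0.80$.

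2. The optimal ratio is a worst case over $n$ and $m$. Theorem 9 uses many players and very many items, and we do not determine the ratio for a fixed number of players.

3. The guiding hypergraph has polynomial size, but the polynomial is large. The procedure of [6] explores only the neighborhood of the chosen vertex. We do not know whether an equally local procedure attains $\rho(\lambda)$ for all $\lambda$.

## A Appendix

### A.1 Several copies of each item

Suppose that each item may be given to $b$ different players. For a Poisson variable $Z_u$ with mean $u$, define

$$\psi_b(u)=E[(Z_u-b)^+],\qquad h_b(z)=\sup_{u\ge0}\big(uz-\psi_b(u)\big)\quad(0\le z\le1).$$

Let $\rho_b(\lambda)$ be given by (1) with $h_b$ in place of $h$. By (3), $h_1=h$.

**Theorem 12** *Fix an integer $b\ge1$ and a load $\lambda\ge1$. With $b$ copies of each item and subadditive players, the integrality ratio of $LP(\lambda)$ is $\rho_b(\lambda)$. For every $\epsilon>0$, an oblivious polynomial time rounding gives each player, in expectation, at least a $(1-\epsilon)\rho_b(\lambda)$ fraction of her fractional utility.*

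**Proof:** The function $\psi_b$ is convex, with $\psi_b'(u)=\Pr[Z_u\ge b]$. Hence $\psi_b(u)=uz-h_b(z)$ for $z=\psi_b'(u)$, which replaces (3). The function $h_b$ is continuous, $h_b\ge h$, and $h_b(z)/z\to0$ as $z\to0$. So the first two assertions of Proposition 1 hold for $h_b$, with the same proof.

Use only single edges as patterns, and allow a matching to map up to $b$ edges to each vertex. The rank is still that of a transversal matroid. The proof of Proposition 5 changes in three places.

- When only singletons remain, the deficiency is $\sum_v(Q_v-b)^+$, where $Q_v$ is the number of singletons at $v$. This is a sum of independent Bernoulli variables with total mean $u$. A Bernoulli variable is dominated in convex order by the Poisson variable with the same mean, and this order is preserved by independent sums. So the expected deficiency is at most $N\psi_b(u)$.

- A transposition changes the deficiency by at most $2b$. The error term becomes $9bn^{3/2}R^5$.

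- The inequality $d(H_0+\Gamma)-d(H_0)\le d_\Gamma(B)$ no longer follows from (4). It holds because a single edge increases the deficiency only if all its vertices are blocked in $H_0$, and in that case $B=[k]$ and $d_\Gamma(B)=1$.

After multiplying $R$ by $b$, the proofs of Proposition 6 and Theorem 4 apply with $h_b$. The edges matched to a vertex belong to different players, and all of these players receive the item.

For the gap, allow an outcome in Proposition 10 to use each item up to $b$ times. Its proof then gives deficiency 0 in the new sense. In Proposition 11, choose $u$ with $\psi_b'(u)=z$. At the point of tangency the vertices are again blocked independently with probability $z$, and $f=N(u-\psi_b(u))$. The constant term of the bound is therefore

$$N(u-\psi_b(u))-Nu(1-z)=Nh_b(z).$$

The proof of Theorem 9 is now unchanged. □

An admissible sequence has $a_1=0$, so it can have sum $1/2$ only if $a_2=1/2$. Thus $\rho_b(\lambda)=1/2$ exactly when $\lambda\le2\inf_{0<z\le1}h_b(z)/z^2$. For $b=2$ this bound is about $3.588$. A seller with two copies of every item may book each of them more than three and a half times, and still honor half of every promise in expectation.
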